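# Hiding Partial Observability from the Lambda Discrepancy with a Few Bits of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The λ-discrepancy of Allen et al. (2024) compares two TD(λ) value estimates, and an agent can learn a memory function by making the two agree. But how much does this objective force the agent to remember? We determine the worst-case answer, which does not depend on the size of the environment. In every finite discounted POMDP, under any fixed memoryless policy, some stochastic memory of $\log_2(1/\varepsilon)+O(1)$ bits brings the discrepancy below $\varepsilon$. This is optimal up to the additive constant. The memory stores a random rounding of the residual that it leaves behind. Comparing $r+1$ values of λ raises the requirement to $r\log_2(1/\varepsilon)+O(1)$ bits, and comparing all values raises it to $\Theta(\log^2(1/\varepsilon))$. Deterministic memories need exponentially more, namely $\Theta(1/\varepsilon^2)$ bits, as do stochastic memories whose updates are treated as actions. As a consequence, the objective can prefer a nearly useless memory to a nearly optimal one, even in an environment where zero discrepancy implies perfect recall.

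## 1 Introduction

An agent in a partially observable environment must decide what to remember. Allen et al. (2024) proposed a training signal for this decision. TD(λ) has the same fixed point for every λ when the agent's representation is Markovian, so the gap between two such fixed points is evidence that something has been forgotten. They call this gap the *λ-discrepancy*. In their closed-form experiments, they fix a policy and minimize the discrepancy over stochastic memory functions with a given number of states.

Their theory concerns whether the discrepancy is exactly zero. An optimizer, however, only makes it small. We ask how many bits of memory that takes.

One might expect the answer to grow with the environment. The memory needed for accurate prediction or good control has no bound in terms of accuracy alone. The objective also moves as memory is added, since each new memory state creates new inputs on which the two estimates must agree. Nevertheless, the answer is bounded uniformly over all environments.

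Our contributions are the following:

1. We prove that every POMDP admits a $k$-state stochastic memory with λ-discrepancy $O(1/k)$, and that this rate is optimal. We assume nothing about mixing, observability, or the number of states, actions and observations.
2. We determine the effect of comparing more value estimates, which we call *heads*. Each additional head costs another $\log_2(1/\varepsilon)$ bits, and the whole interval $\lambda\in[0,1]$ costs $\Theta(\log^2(1/\varepsilon))$ bits.
3. We show that the optimal rate for deterministic memories is $\Theta(1/\sqrt{\log k})$. The same rate holds for stochastic memories if the value function also sees the sampled memory update.

Together, these results show that a memory can satisfy the objective by making its errors cancel rather than by removing them. Conditioning on the memory update prevents cancellation across updates, and it forces far more memory than any number of additional heads.

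## 2 Background

A POMDP has finite sets of states $\mathcal S$, actions $\mathcal A$ and observations $\Omega$, a transition function, an observation function, an initial distribution, and rewards $R(s,a)\in[-1,1]$. We fix a discount $\gamma\in(0,1)$ and write $B=2/(1-\gamma)$. Termination is modeled by an absorbing state with zero reward and its own observation.

The agent follows a fixed policy $\pi:\Omega\to\Delta\mathcal A$. A *memory function* $\mu:\Omega\times\mathcal M\times\mathcal A\to\Delta\mathcal M$ starts from a fixed state $m_0$ and draws $m_{t+1}\sim\mu(\cdot\mid\omega_t,m_t,a_t)$. It uses $\log_2|\mathcal M|$ bits. This is the setting of the memory improvement step in Algorithm 1 of Allen et al. A policy that already has a finite memory is also covered: absorb that memory into the POMDP, and our bounds count the additional bits.

The tuple $y_t=(s_t,\omega_t,m_t,a_t)$ is a Markov chain, of which the agent sees $x_t=(\omega_t,m_t,a_t)$. Its discounted occupancy is
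$$d(y)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(y_t=y).$$
All functions are defined on the support of $d$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(d)$. Let $P$ be the transition operator of the chain. Let $Wf=\mathbb E_d[f\mid x]$ be the orthogonal projection onto functions of $x$.

The expected λ-return that bootstraps from $Q$ solves $U=R+\gamma P(\lambda U+(1-\lambda)Q)$, and the TD(λ) fixed point satisfies $Q=WU$ (Sutton, 1988). Hence
$$
Q^\lambda=WU^\lambda,\qquad U^\lambda=(I-\gamma PK_\lambda)^{-1}R,\qquad K_\lambda=\lambda I+(1-\lambda)W. \tag{1}
$$
This is the fixed-point formula of Allen et al., applied to memory-augmented observations. For a set of heads $L\subseteq[0,1]$, define
$$\Lambda^L(\mu)=\sup_{\alpha,\beta\in L}\|Q^\alpha-Q^\beta\|.$$
For two heads this is the λ-discrepancy in the occupancy-weighted $L^2$ norm, the norm that can be estimated from samples.

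Allen et al. describe memory in two ways. The description above folds the update into the dynamics, as their closed-form implementation does. The other treats the update as part of the action, so that $m_{t+1}$ is appended to both $y_t$ and $x_t$. We call this the *memory-as-action* view. The two views generate the same trajectories, and their discrepancies coincide when $\mu$ is deterministic.

## 3 Minimizing the λ-Discrepancy with Stochastic Memory

Consider first a T-maze with many start colors. Each color determines a different reward $v\in[0,1]$, paid one step later at a blank junction. At the start, the Monte Carlo value is $\gamma v$ and the TD(0) value is $\gamma\,\mathbb E[\mathbb E[v\mid m_1]\mid v]$. The inner product of their difference with $v$ is $\gamma\,\mathbb E\operatorname{Var}(v\mid m_1)$. Zero discrepancy therefore requires one memory state per color. However, rounding $v$ to $k$ levels already gives discrepancy $O(1/k)$, however many colors there are. This suggests the following quantity.

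**Definition 1.** The *memory requirement* $b_L(\varepsilon)$ is $\log_2$ of the least $k$ such that every POMDP and policy admit a memory function with at most $k$ states and $\Lambda^L\le\varepsilon$. We write $b_L^{\rm det}(\varepsilon)$ when the memory must be deterministic, and $b_L^{\rm act}(\varepsilon)$ for the memory-as-action view.

Asymptotic statements refer to $\varepsilon\to0$, with constants depending only on $\gamma$ and $L$.

The T-maze suggests remembering a rounded value estimate. Section 4 shows that this rule, like every deterministic rule, falls far short of the rate $1/k$ in general. Our memory stores a residual instead.

### 3.1 The Residual

Let $e^\lambda=U^\lambda-Q^\lambda$ be the part of the expected λ-return that the agent cannot see. Then $We^\lambda=0$. Also $|e^\lambda|\le B$, because $PK_\lambda$ is a stochastic matrix.

**Lemma 1.** *For $0\le\alpha<\beta\le1$, let $h=(I-\gamma\alpha P)^{-1}e^\beta$, and define the residual $D=\gamma WPh$. Then $Wh=\alpha D$, and*
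$$\tfrac12(\beta-\alpha)\|D\|\le\|Q^\beta-Q^\alpha\|\le B(\beta-\alpha)\|D\|.$$

The proof is in Appendix B. For $(\alpha,\beta)=(0,1)$, we have $D=Q^1-W(R+\gamma PQ^1)$, the Bellman residual of the Monte Carlo values in the effective MDP model.

### 3.2 A Memory That Stores Its Own Residual

**Theorem 1.** *Let $0\le\lambda_0<\dots<\lambda_r\le1$, and let $k\ge1$ be an integer. Every POMDP and policy admit a memory function with at most $k^r$ states such that*
$$\|Q^{\lambda_i}-Q^{\lambda_0}\|\le\frac{72}{(1-\gamma)^2(1-\gamma\lambda_0)\,k}\qquad(i=1,\dots,r).$$
*In particular, $k$ states suffice for $\Lambda^{\{0,1\}}\le 72/((1-\gamma)^2k)$.*

*Proof sketch:* Take the pair $(0,1)$. Suppose the memory could store its own residual exactly, so that $m_{t+1}=D(x_t)$. The error $e^1(y_{t+1})$ is orthogonal to everything the agent sees at time $t+1$, and so to $D(x_t)$. But $D(x_t)$ is $\gamma$ times the conditional mean of that error, so $D=0$. With $k$ states, we store a random rounding of $D(x_t)$. The rule is circular, because $D$ depends on the memory. Randomization makes the dependence continuous, and Brouwer's theorem gives a solution. Appendix C has the full proof.

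The memory we construct has strictly positive transition probabilities, so a softmax parameterization can represent it.

### 3.3 Can more value heads force more memory?

They can, and Theorem 1 gives the right amount.

**Theorem 2.** *If $|L|=r+1\ge2$, then $b_L(\varepsilon)=r\log_2(1/\varepsilon)+O(1)$.*

**Theorem 3.** *$b_{[0,1]}(\varepsilon)=\Theta(\log^2(1/\varepsilon))$.*

Both lower bounds come from one family of examples.

**Noisy Cue Environment.** Let $N\ge2$ be a power of two. There is a single action.

- At time 0, the agent sees a uniform cue $c\in\{0,\dots,N-1\}^r$.
- The environment then draws a uniform branch $\ell\in\{1,\dots,r\}$. At times $1\le t<\ell$, the agent sees only the corridor observation $(t,\ell)$.
- At time $\ell$, the environment draws a scale $\sigma\in\{1,2,4,\dots,2N\}$. Each $\sigma\ge2$ has probability $1/\sigma$, and $\sigma=1$ takes the remainder. It also draws noise $u$ uniformly from $\{0,\dots,\sigma-1\}$.
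- The agent sees $(\ell,\sigma,c_\ell-u)$ and receives its only reward, $u/\sigma$. The episode ends.

*Proof sketch:* In this environment $Q^\lambda$ is a polynomial of degree at most $r$ in λ, so $r+1$ heads detect the error on each branch separately. Confusing two values of $c_\ell$ causes an error at the noise scale comparable to their distance. The scale probabilities make every such confusion cost at least a fixed amount. A discrepancy well below $1/N$ thus forces the memory to distinguish most of the $N^r$ cues. Taking $N=2^r$ gives the lower bound in Theorem 3. Its upper bound follows from Theorem 1 and the analyticity of $\lambda\mapsto Q^\lambda$. Appendix D has the full proofs.

## 4 Deterministic Memory and Memory as an Action

Random rounding may look like a technical device for obtaining continuity. In fact it saves exponentially many bits.

**Theorem 4.** *For every $L\subseteq[0,1]$ with at least two elements, both $b_L^{\rm det}(\varepsilon)$ and $b_L^{\rm act}(\varepsilon)$ are $\Theta(1/\varepsilon^2)$.*

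**Next Bit Environment.** At time 0, the agent sees a uniform cue $c\in\{-1,1\}^n$. At time 1, it sees an independent uniform index $i$ and the prefix $c_{<i}$. It then chooses $a\in\{-1,1\}$ and receives its only reward, $ac_i$. The episode ends. The fixed policy always chooses $a=1$.

*Proof sketch:* In Next Bit, the discrepancy at the cue is proportional to $\mathbb E[S\mid c]$, where
$$S=\frac1n\sum_{i=1}^n\big(c_i-\mathbb E[c_i\mid m_1,c_{<i}]\big). \tag{2}$$
The summands are martingale differences, so $S$ has size of order $1/\sqrt n$ unless the memory holds most of the cue. A deterministic memory has $\mathbb E[S\mid c]=S$, and the memory-as-action view also exposes $S$ itself. For the upper bound, we repeatedly append quantized residuals to the memory. Each round reduces $\|e^1\|^2$, which limits the number of rounds. Appendix E has the full proof.

Equation (2) shows what the memory of Theorem 1 accomplishes. With few bits it cannot make $S$ smaller than order $1/\sqrt n$. It instead mixes memory states that lead to overestimates with states that lead to underestimates, so that the average $\mathbb E[S\mid c]$ is much smaller.

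## 5 Small Discrepancy without Useful Memory

The Parity Check environment of Allen et al. shows that symmetry can make the discrepancy vanish when memory is needed. Next Bit has no such defect, yet the objective still misranks memories there.

**Corollary 1.** *In the Next Bit environment with $L=\{0,1\}$, the following hold.*

1. *A memory function has zero discrepancy if and only if $m_1$ determines the cue.*
2. *Some stochastic memory of $2\log_2n+O(1)$ bits has discrepancy at least $\sqrt n$ times smaller than that of every deterministic memory of at most $n-1$ bits.*
3. *Every policy using that stochastic memory earns at most an $O(\sqrt{\log n/n})$ fraction of the optimal return. A deterministic memory of $n-1$ bits supports a $1-1/n$ fraction.*

The proof is in Appendix F.

## 6 Related Work

The closest work is Allen et al. (2024), who introduce the objective, study when it vanishes, and minimize it empirically. They give no bound on its minimum in terms of memory size, and we know of none in later work. TD fixed points under partial observability were studied earlier by Singh et al. (1994). Guarantees for finite-memory *control* rely on conditions such as approximate sufficiency (Subramanian et al., 2022) or filter stability (Kara and Yüksel, 2022). Kutay et al. (2026) prove lower bounds on the control loss caused by a bit budget.

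Theorem 1 borrows from calibrated forecasting the idea of combining a fixed point with random rounding (Kakade and Foster, 2008; Foster and Hart, 2021). Here the fixed point is an entire recurrent memory function, which changes both the occupancy and the value functions being compared. Bellman calibration (van der Laan and Kallus, 2025) is also achievable without structural assumptions, but it conditions the residual only on the scalar prediction. The λ-discrepancy conditions on the full observation, memory state and action.

Aaronson (2005) showed that two Bayesian agents can approximately agree after exchanging $O(1/\varepsilon^2)$ bits, however much they know. The upper bound in Theorem 4 uses the same kind of potential argument, familiar also from weak regularity (Frieze and Kannan, 1999) and multicalibration (Hébert-Johnson et al., 2018). Next Bit adapts the augmented indexing problem of communication complexity (Miltersen et al., 1998). The rate in Theorem 3 parallels the metric entropy of analytic functions (Kolmogorov and Tikhomirov, 1959).

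## 7 Conclusion

We determined how much memory it takes to make the λ-discrepancy small in the worst case. Two heads require $\log_2(1/\varepsilon)+O(1)$ bits, each further head adds $\log_2(1/\varepsilon)$ bits, and all heads together require $\Theta(\log^2(1/\varepsilon))$ bits. Making the update deterministic, or showing it to the value function, raises the requirement to $\Theta(1/\varepsilon^2)$ bits. In every case, a fixed tolerance can be met with a number of bits independent of how much the task requires the agent to remember.

## A Limitations

Theorem 1 is an existence result. It bounds the infimum of the objective, but does not show that gradient descent finds such a memory. The lower bounds are worst-case statements whose environments depend on $\varepsilon$. We have not optimized the dependence on $\gamma$.

The results concern exact fixed points, finite memories, a fixed policy, and the occupancy-weighted norm. They do not cover the uniform weighting of observations that Allen et al. use in their closed-form experiments. They also make no claim about the training dynamics of recurrent networks.

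## B Proof of Lemma 1 (Residual)

The occupancy satisfies the flow identity
$$d=(1-\gamma)\Pr(y_0=\cdot)+\gamma\,dP. \tag{3}$$
Hence $dP\le d/\gamma$, and Jensen's inequality gives $\|P\|\le\gamma^{-1/2}$.

Applying $W$ to $h=e^\beta+\gamma\alpha Ph$ gives $Wh=\alpha D$.

Let $Z=U^\beta-U^\alpha$ and $q=WZ=Q^\beta-Q^\alpha$. Since $K_\beta U^\beta=K_\alpha U^\beta+(\beta-\alpha)e^\beta$, Equation (1) gives
$$(I-\gamma\alpha P)Z=\gamma(1-\alpha)Pq+\gamma(\beta-\alpha)Pe^\beta.$$
Solving for $Z$ and applying $W$ yields
$$(I-G)q=(\beta-\alpha)D,\qquad G=\gamma(1-\alpha)W(I-\gamma\alpha P)^{-1}P.$$
Here $\|G\|\le(1-\alpha)\sqrt\gamma/(1-\alpha\sqrt\gamma)\le\sqrt\gamma$. Both inequalities follow, because $1+\sqrt\gamma\le2$ and $1/(1-\sqrt\gamma)\le B$. ∎

For later use, write $e=e^1$ and $g_\ell=WP^\ell e$. The residual of the pair $(\alpha,1)$ is then
$$D_\alpha=\sum_{\ell\ge1}\alpha^{\ell-1}\gamma^\ell g_\ell. \tag{4}$$

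## C Proof of Theorem 1 (Stochastic Memory)

Set
$$\alpha=\lambda_0,\qquad n=\lceil k/2\rceil,\qquad A=\frac{B}{(1-\gamma\alpha)(1-\alpha)},\qquad \tau=\frac{8A}{n}.$$

**Rounding.** Let $\mathcal Z=\{\pm\tau j/(n-j):0\le j<n\}$, a set of $2n-1\le k$ points. Let $\phi(v)=v/(\tau+v)$ for $v\ge0$. To round a real number $u$, draw $\xi$ uniformly from $(0,1)$ and set
$$J=\max\{0,\lfloor n\phi(|u|)-\xi\rfloor\},\qquad z=\operatorname{sign}(u)\frac{\tau J}{n-J}\in\mathcal Z.$$
The law of $z$ is continuous in $u$; near $u=0$ it is the point mass at $0$. Since $\phi(|z|)=J/n$, we have $0\le\phi(|u|)-\phi(|z|)\le2/n$. Therefore every outcome satisfies $|z|\le|u|$ and
$$
|u-z|=\big(\phi(|u|)-\phi(|z|)\big)\frac{(\tau+|u|)(\tau+|z|)}{\tau}\le\frac{4(\tau^2+u^2)}{n\tau}=\frac{\tau^2+u^2}{2A}. \tag{5}
$$

**The fixed point.** Let $\mathcal M=\mathcal Z^r$, with initial state $0$. For $\eta\in(0,1)$, consider the compact convex set of memory functions whose entries are all at least $\eta/|\mathcal M|$.

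The support of $d$ is the same for all these memory functions. Thus $d$, $P$ and $W$ depend continuously on $\mu$. So does the residual $D_i^\mu$ of each pair $(\alpha,\lambda_i)$. Set $D^\mu_i(x)=0$ for unreachable $x$.

Define a memory function $F(\mu)$ as follows. On input $x$, it outputs a uniform element of $\mathcal M$ with probability $\eta$. Otherwise it rounds $D_1^\mu(x),\dots,D_r^\mu(x)$ independently. The map $F$ is continuous and sends our set into itself. By Brouwer's theorem, it has a fixed point $\mu$.

**The residual at the fixed point.** Fix $i$, and let $h$ and $D$ be as in Lemma 1 for the pair $(\alpha,\lambda_i)$. Both are bounded in absolute value by $B/(1-\gamma\alpha)=(1-\alpha)A$. The grid is finite, so the $O(\eta)$ terms below have constants independent of $\eta$ and $\mu$.

Draw $y\sim d$ and let $y'$ be its successor. Let $z$ and $z'$ be the $i$-th memory coordinates of $y$ and $y'$. Given $y$, with probability $1-\eta$ the value $z'$ is a rounding of $D(y)$.

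By (3), $\mathbb Ef(y)=\gamma\,\mathbb Ef(y')$ whenever $f(y_0)=0$ almost surely. The memory starts at $0$, so this applies to $f=z^2$ and to $f=zh$. The first choice gives
$$\|z\|^2=\gamma\,\mathbb E z'^2\le\|D\|^2+O(\eta).$$
Since $z$ is a function of $x$, the second gives
$$\gamma\,\mathbb E[z'h(y')]=\langle z,Wh\rangle=\alpha\langle z,D\rangle\le\tfrac\alpha2\big(\|z\|^2+\|D\|^2\big)\le\alpha\|D\|^2+O(\eta).$$
Since $D$ is also a function of $x$,
$$\gamma\,\mathbb E[D(y)h(y')]=\langle D,\gamma WPh\rangle=\|D\|^2.$$
Subtracting and using (5), we obtain
$$
(1-\alpha)\|D\|^2\le\gamma\,\mathbb E\big[(D(y)-z')h(y')\big]+O(\eta)\le(1-\alpha)\frac{\tau^2+\|D\|^2}{2}+O(\eta).
$$
Thus $\|D\|^2\le\tau^2+O(\eta)$. For small enough $\eta$, we have $\|D\|\le9A/n$ for every $i$. Lemma 1 now gives
$$\|Q^{\lambda_i}-Q^{\lambda_0}\|\le B(1-\alpha)\frac{9A}{n}\le\frac{18B^2}{(1-\gamma\alpha)k},$$
which is the stated bound. ∎

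## D Proofs of Theorems 2 and 3 (Many Heads)

We use one interpolation estimate. Let $p_0,\dots,p_r$ be the Lagrange basis polynomials for the nodes $ia/r$, $0\le i\le r$, where $a>0$. For complex $z$ with $|z|\le2a$,
$$\sum_{i=0}^r|p_i(z)|\le\sum_{i=0}^r\frac{(3r)^r}{i!\,(r-i)!}=\frac{(6r)^r}{r!}\le17^r. \tag{6}$$

### D.1 Upper Bounds

The upper bound in Theorem 2 follows from Theorem 1 with $k=O(1/\varepsilon)$ and the triangle inequality.

For Theorem 3, let $\rho=\min\{2,\gamma^{-1/4}\}>1$. Since $K_\lambda=W+\lambda(I-W)$, we have $\|K_\lambda\|\le\rho$ for complex $|\lambda|\le\rho$. Hence $\|\gamma PK_\lambda\|\le\gamma^{1/4}$ on that disk. For any memory function, $f(\lambda)=Q^\lambda-Q^0$ is therefore holomorphic near the disk, and satisfies $\|f\|\le M:=2/(1-\gamma^{1/4})$ on it.

Apply Theorem 1 with $\lambda_i=i/r$. Then $\|f(\lambda_i)\|\le\delta:=72/((1-\gamma)^2k)$. By (6), the polynomial $p$ interpolating $f$ at these nodes has norm at most $17^r\delta$ on the disk.

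Divide $f-p$ by the Blaschke product
$$\prod_{i=0}^r\frac{\rho(\lambda-\lambda_i)}{\rho^2-\lambda_i\lambda}.$$
The quotient is holomorphic. Each factor has modulus $1$ on $|\lambda|=\rho$. On $[0,1]$, each has modulus at most $1/\rho$, because $\lambda\lambda_i\le1-|\lambda-\lambda_i|$. The maximum principle gives
$$\|f(\lambda)\|\le M\rho^{-r}+2\cdot17^r\delta\qquad(0\le\lambda\le1).$$
This is at most $\varepsilon/2$ for suitable $r=O(\log(1/\varepsilon))$ and $\log k=O(\log(1/\varepsilon))$. The memory has at most $r\log_2k=O(\log^2(1/\varepsilon))$ bits.

### D.2 Lower Bounds

We show that in the Noisy Cue environment, every memory with $|\mathcal M|\le N^r/2$ satisfies
$$\Lambda^{[0,1]}\ge\frac{\gamma^r\sqrt{1-\gamma}}{512\,r^2\,17^r\,N}. \tag{7}$$

**Separating the lags.** Until termination, the observation determines the time. Therefore $W$ is an ordinary conditional expectation within each time step. Also $(PK_\lambda)^jR=0$ and $P^je=0$ for $j>r$. Thus $Q^\lambda$ is a polynomial in λ of degree at most $r$, and the sum (4) ends at $\ell=r$.

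By Lemma 1, $\|D_\alpha\|\le4\Lambda^{[0,1]}$ for $\alpha\in[0,1/2]$. Applying (6) with $a=1/2$ bounds this polynomial on the unit circle. Cauchy's coefficient estimate then gives
$$\gamma^\ell\|g_\ell\|\le4\cdot17^r\Lambda^{[0,1]}\qquad(1\le\ell\le r). \tag{8}$$

**Testing against the cue.** Let $\psi$ equal $c_\ell$ at time 0 and vanish at other times. It is a function of $x$ with $\|\psi\|\le N\sqrt{1-\gamma}$, and
$$\langle\psi,g_\ell\rangle=(1-\gamma)\,\mathbb E[c_\ell\,e(y_\ell)].$$
In a corridor or after termination, the expected return depends only on the observation, so $e=0$ there. Only branch $\ell$ contributes, and it has probability $1/r$.

On that branch, write $o=(\sigma,c_\ell-u)$. Then $e(y_\ell)=(c_\ell-\mathbb E[c_\ell\mid o,m_\ell])/\sigma$. Conditional on the branch,
$$\mathbb E[c_\ell\,e(y_\ell)]=\mathbb E\frac{\operatorname{Var}(c_\ell\mid o,m_\ell)}{\sigma}\ge\mathbb E\frac{\operatorname{Var}(c_\ell\mid o,m_1)}{\sigma}=:v_\ell.$$
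The inequality holds because $m_\ell$ is independent of $(c,o)$ given $m_1$. By Cauchy–Schwarz,
$$\|g_\ell\|\ge\frac{\sqrt{1-\gamma}}{rN}\,v_\ell. \tag{9}$$

**Counting confusions.** The pair $(c,m_1)$ is independent of the branch and of $(\sigma,u)$. Fix $m_1$ and $\sigma$, and let $\nu$ be the conditional law of $c_\ell$. The event $c_\ell-u=w$ has probability $\nu(I_w)/\sigma$, where $I_w=\{w,\dots,w+\sigma-1\}$. Given that event, $c_\ell$ has law $\nu$ conditioned on $I_w$. Summing over windows of positive mass,
$$
\begin{aligned}
\mathbb E[\operatorname{Var}(c_\ell\mid o,m_1)\mid m_1,\sigma]
&=\sum_w\frac{1}{2\sigma\nu(I_w)}\sum_{i,j\in I_w}\nu_i\nu_j(i-j)^2\\
&\ge\frac12\sum_{i,j}\nu_i\nu_j(i-j)^2\Big(1-\frac{|i-j|}{\sigma}\Big)_+.
\end{aligned}
$$
For each $i\ne j$, some available scale satisfies $2|i-j|\le\sigma<4|i-j|$. This scale enters $v_\ell$ with weight $\Pr(\sigma)/\sigma=\sigma^{-2}$. The ordered pair $(i,j)$ therefore contributes at least $\nu_i\nu_j/64$.

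Let $c'$ be a conditionally independent copy of $c$ given $m_1$. We have shown that $v_\ell\ge\Pr(c_\ell\ne c'_\ell)/64$. Moreover,
$$\Pr(c=c')=\sum_{m,c}\Pr(c,m)\Pr(c\mid m)\le N^{-r}|\mathcal M|\le\tfrac12.$$
By a union bound, some $\ell$ has $v_\ell\ge1/(128r)$. Combining this with (8) and (9) proves (7).

**Conclusion.** Suppose $|L|=r+1$. Lagrange interpolation of the polynomial $Q^\lambda$ at the points of $L$ gives $\Lambda^{[0,1]}\le C_L\Lambda^L$, where $C_L$ depends only on $L$. Thus (7) gives $\Lambda^L\ge\kappa/N$ for some $\kappa=\kappa(\gamma,L)>0$. Take $N$ to be the largest power of two with $\kappa/N>\varepsilon$. Then $b_L(\varepsilon)\ge r\log_2N-1$, which proves Theorem 2.

For Theorem 3, take $N=2^r$. The right side of (7) then exceeds $\varepsilon$ for some $r=\Omega(\log(1/\varepsilon))$, and $b_{[0,1]}(\varepsilon)\ge r^2-1$. ∎

## E Proof of Theorem 4 (Deterministic Memory)

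### E.1 Lower Bound

Fix $\alpha<\beta$ in $L$, and consider a memory of $b\le n$ bits in Next Bit. Write $\hat c_i=\mathbb E[c_i\mid m_1,c_{<i}]$. After time 0, the value $Q^\lambda$ does not depend on λ. At time 0,
$$Q^\lambda=\frac\gamma n\sum_i\mathbb E[\lambda c_i+(1-\lambda)\hat c_i\mid c].$$
With $S$ as in (2), this gives
$$\|Q^\beta-Q^\alpha\|^2=\gamma^2(1-\gamma)(\beta-\alpha)^2\,\mathbb E\big[\mathbb E[S\mid c]^2\big]. \tag{10}$$

If the memory is deterministic, then $\mathbb E[S\mid c]=S$. In the memory-as-action view, we condition on $(c,m_1)$ instead, and again obtain $S$. That view also conditions on $m_2$ at time 1. This changes nothing, because $m_2$ is independent of $c$ given $(\omega_1,m_1,a_1)$.

The terms $c_i-\hat c_i$ are martingale differences for the filtration generated by $(m_1,c_{\le i})$. Hence $\mathbb ES^2=n^{-2}\sum_i\mathbb E[1-\hat c_i^2]$. The binary entropy satisfies the standard inequality $H_2(p)^2\le4p(1-p)$. Jensen's inequality and the chain rule for entropy give
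$$
\mathbb ES^2\ge\frac1n\Big(\frac1n\sum_i\mathbb EH_2\big(\tfrac{1+\hat c_i}{2}\big)\Big)^2=\frac{H(c\mid m_1)^2}{n^3}\ge\frac{(n-b)^2}{n^3}.
$$
In both settings, therefore,
$$\Lambda^L\ge\gamma\sqrt{1-\gamma}\,(\beta-\alpha)\,\frac{n-b}{n^{3/2}}. \tag{11}$$
For a suitable $n=\Theta(\varepsilon^{-2})$, this exceeds $\varepsilon$ whenever $b\le n/2$.

### E.2 Upper Bound

The two views agree on deterministic memories, so it suffices to construct a deterministic memory with $\Lambda^{[0,1]}\le\varepsilon$. Assume $\varepsilon<1$ and put $\delta=\varepsilon/(2B)$. Lemma 1 and (4) give $\|Q^1-Q^\alpha\|\le B\sup_\ell\gamma^\ell\|g_\ell\|$. It is therefore enough to achieve
$$\gamma^\ell\|g_\ell\|\le\delta\qquad\text{for all }\ell\ge1. \tag{12}$$
Since $|g_\ell|\le B$, this is automatic beyond some $\ell^*=O(\log(1/\delta))$.

**Labels.** For each lag $\ell\le\ell^*$, we maintain a label $\xi_t^\ell$. It is a fixed function of $x_t$ with values in a finite set $\Xi_\ell$. The memory state $m_t$ lists $\xi^\ell_{t-1},\dots,\xi^\ell_{t-\ell}$ for every $\ell$, with blanks at negative times. This defines a deterministic memory of at most $\sum_\ell\ell\log_2(|\Xi_\ell|+1)$ bits. Initially, all labels are constant.

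To *refine* lag $\ell$, replace $\xi_t^\ell$ by $(\xi_t^\ell,j(x_t))$, where $j$ is a function of the old $x_t$. The old $x_t$ is a function of the new one, so the result is again a memory of this form.

The policy ignores memory, so refinement changes neither $U^1$ nor the law of the trajectory and old labels. We may thus regard all quantities as random variables on one space: a trajectory together with an independent time $t$ of probability $(1-\gamma)\gamma^t$. If $W'$ is the projection after refinement, the new error is $e-W'e$. Refinement therefore decreases $\|e\|^2$ by $\|W'e\|^2$. The total decrease is at most $B^2$.

**The refinement rule.** Set
$$N_\ell=\frac{4B^2\gamma^\ell}{\delta^2},\qquad \sqrt{\theta_\ell}=4^{-N_\ell}\frac{\delta^2}{4B^2}.$$
Call the positive-mass level sets of $\xi^\ell$ *cells*. A cell is *heavy* if its mass is at least $\theta_\ell$, and *light* otherwise.

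While (12) fails, choose a failing lag $\ell$ and write $g=g_\ell$. On each heavy cell $C$, let $\sigma_C^2=\mathbb E_d[g^2\mid C]+\delta^2$, and let $j$ be a nearest integer to $g/\sigma_C$. On light cells, let $j=0$. Refine lag $\ell$ using $j$.

**Light cells have little mass.** On a heavy cell, $|j|\le2|g|/\sigma_C$. Thus $|j|\le2B/\delta$ and $\mathbb E[j^2\mid C]\le4$. By Cauchy–Schwarz,
$$\sum_{i\in\mathbb Z}\sqrt{\Pr(j=i\mid C)}\le\Big(5\sum_{i\in\mathbb Z}\frac1{1+i^2}\Big)^{1/2}<4.$$
Each refinement of lag $\ell$ therefore multiplies $\sum_C\sqrt{d(C)}$ by at most $4$. After at most $N_\ell$ such refinements, the light cells have total mass at most $\sqrt{\theta_\ell}\,4^{N_\ell}=\delta^2/(4B^2)$.

**Each refinement makes progress.** Suppose lag $\ell$ has been refined at most $N_\ell$ times so far, and we refine it again. Let $\tilde g$ be the conditional expectation of $g$ given the new label. It approximates $g$ at least as well as the function equal to $j\sigma_C$ on heavy cells and $0$ on light cells. Since $\|g\|>\delta$,
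$$\|g-\tilde g\|^2\le\tfrac14(\|g\|^2+\delta^2)+\tfrac14\delta^2\le\tfrac34\|g\|^2.$$
Hence $\|\tilde g\|^2\ge\|g\|^2/4$.

Let $\psi$ at time $t$ be the value of $\tilde g$ at time $t-\ell$, or $0$ if $t<\ell$. This is a function of the new memory state. Shifting time by $\ell$, and using that $\tilde g$ is a function of the old $x$, gives
$$\|\psi\|^2=\gamma^\ell\|\tilde g\|^2,\qquad\langle\psi,e\rangle=\gamma^\ell\langle\tilde g,P^\ell e\rangle=\gamma^\ell\langle\tilde g,g\rangle=\gamma^\ell\|\tilde g\|^2.$$
Since $\|g\|>\gamma^{-\ell}\delta$, it follows that
$$\|W'e\|^2\ge\frac{\langle\psi,e\rangle^2}{\|\psi\|^2}=\gamma^\ell\|\tilde g\|^2>\frac{\gamma^{-\ell}\delta^2}{4}=\frac{B^2}{N_\ell}.$$
By induction, the number of refinements of lag $\ell$ never exceeds $N_\ell$. The procedure therefore stops, and then (12) holds.

**Counting bits.** A refinement splits at most $1/\theta_\ell$ cells, each into at most $4B/\delta+1$ parts. Thus $|\Xi_\ell|\le1+N_\ell(4B/\delta+1)/\theta_\ell$. The number of bits is at most
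$$\sum_{\ell\le\ell^*}\ell\,\big(4N_\ell+O(\log(1/\delta))\big)=O(\delta^{-2})=O(\varepsilon^{-2}),$$
because $\sum_\ell\ell\gamma^\ell$ converges. ∎

## F Proof of Corollary 1 (Next Bit)

**Part 1.** If $m_1$ determines $c$, then $S=0$, and (10) gives zero discrepancy.

Conversely, suppose $\mathbb E[S\mid c]=0$, and let $\psi=\sum_i2^{-i}c_i$. Then
$$0=\mathbb E[\psi S]=\frac1n\sum_i\mathbb E\operatorname{Cov}(\psi,c_i\mid m_1,c_{<i}).$$
Given $c_{<i}$, every value of $\psi$ with $c_i=1$ exceeds every value with $c_i=-1$. Each covariance is therefore nonnegative, and it is positive unless $c_i$ is determined by $(m_1,c_{<i})$. By induction on $i$, the memory determines $c$.

**Part 2.** By (11), every deterministic memory of at most $n-1$ bits has discrepancy at least $\gamma\sqrt{1-\gamma}\,n^{-3/2}$. Theorem 1 with $k=\lceil72n^2/(\gamma(1-\gamma)^{5/2})\rceil$ gives a stochastic memory with discrepancy at most $\gamma\sqrt{1-\gamma}\,n^{-2}$.

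**Part 3.** The optimal return is $\gamma$, and storing $c_1,\dots,c_{n-1}$ supports return $\gamma(1-1/n)$.

Now take any policy that conditions on the observation and a memory of $b$ bits, and define $\hat c_i$ under that policy. Pinsker's inequality gives $u^2\le(2\ln2)\big(1-H_2(\frac{1+u}{2})\big)$ for $|u|\le1$. By Jensen's inequality and the chain rule, the return is at most
$$\frac\gamma n\sum_i\mathbb E|\hat c_i|\le\gamma\sqrt{\frac{(2\ln2)\big(n-H(c\mid m_1)\big)}{n}}\le\gamma\sqrt{\frac{2b\ln2}{n}}.$$
Taking $b=2\log_2n+O(1)$ completes the proof. ∎
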